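# A short proof of the Hassin–Rubinstein bound for the maximum acyclic subgraph problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum acyclic subgraph problem asks for a largest set of arcs of a directed graph $G=(V,A)$ that contains no directed cycle. For unweighted graphs of maximum degree $d_{\max}$, Hassin and Rubinstein showed that a fraction $1/2+\Omega(1/\sqrt{d_{\max}})$ of the optimum can be found deterministically in $O(|A|+d_{\max}^3)$ time. We give a short proof that uses no probability and reduces the time to $O(|A|)$. The algorithm keeps one integer counter per vertex, and its analysis amounts to expanding a square.

*Keywords:* Approximation algorithms; Acyclic subgraphs; Feedback arc sets

## 1. Introduction

Let $G=(V,A)$ be a directed graph on $V=\{1,\ldots,n\}$, and let $d_{\max}$ be the largest number of arcs incident with a vertex. In the *maximum acyclic subgraph problem* one seeks a largest set $A'\subseteq A$ for which $(V,A')$ has no directed cycle. Throughout, arcs are unweighted and there are no parallel arcs, but cycles of length 2 are allowed. Loops and isolated vertices play no role in the problem, and we assume that there are none.

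Half of the arcs can always be retained. Berger and Shor [4] raised this to $(1/2+\Omega(1/\sqrt{d_{\max}}))|A|$ for graphs without cycles of length 2, and obtained the same fraction of the optimum for all graphs, in $O(|A|\cdot|V|)$ time. Hassin and Rubinstein [6] reached this guarantee in $O(|A|+d_{\max}^3)$ time. They split the vertices at random into two parts and order each part greedily. A comparison of binomial tails and the central limit theorem bound the expected result. A three-dimensional table of conditional expectations then removes the randomness.

The other proofs known to us also begin by bounding the expected absolute value of a random sum from below. Berger [3] does this with second and fourth moments, which permits derandomization by 4-wise independence. Alon [1] uses Khintchine's inequality to prove a weighted version of the bound. Zhou [8] recently found the best constant in that version, $\sqrt2/6$, by Fourier analysis; the resulting algorithm is randomized.

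In this note a single inequality, valid for *every* partition of the vertices, replaces both the probabilistic estimate and the table. It gives a deterministic $O(|A|)$ algorithm with ratio $1/2+1/(16\sqrt{d_{\max}})$, and hence the main result of [6] (Theorem 4). The bound for the randomized algorithm of [6] follows from the same inequality (Corollary 5). No outside result is used.

Several ingredients are borrowed. The two-part scheme of Section 2 is that of [6], and its front-or-back rule goes back to [4]. Our contribution is the rule for choosing the partition, together with its analysis. That analysis is a pathwise form of the classical optional stopping argument for the square of a random walk. For the general idea of proving martingale inequalities path by path, see Beiglböck and Siorpaes [2]. Choosing a sign according to an inner product is familiar from vector balancing [7]. Truncated counters also appear in the derandomization of Giliberti and Harris [5], where they serve to make automata smaller.

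## 2. Building a permutation from two lists

Let $a_{ij}\in\{-1,0,1\}$ be the number of arcs from $i$ to $j$ minus the number of arcs from $j$ to $i$. Let $q$ be the number of cycles of length 2, and let $m=|A|-2q$. Thus $m$ counts the pairs $i<j$ with $a_{ij}\ne0$.

The *surplus* $S$ of a permutation of $V$ is the sum of $a_{ij}$ over all pairs in which $i$ is placed before $j$. The forward arcs of the permutation form an acyclic subgraph, which has exactly one arc from each cycle of length 2. No acyclic subgraph has both arcs of such a cycle. Hence the number $APX$ of forward arcs and the optimum $OPT$ satisfy

$$APX=q+\frac{m+S}{2},\qquad OPT\le q+m. \tag{1}$$

The following prototype leaves one choice open at each vertex.

**Algorithm 1.**

1. Start with two empty lists, $L_1$ and $L_{-1}$.
2. For $i=1,\ldots,n$, compute $x_i(s)=\sum_{h\in L_s}a_{hi}$ for $s=\pm1$, and choose a sign $s_i\in\{1,-1\}$. Put $i$ at the back of $L_{s_i}$ if $x_i(s_i)>0$, and at its front otherwise.
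3. Output whichever of the concatenations $(L_1,L_{-1})$ and $(L_{-1},L_1)$ has the larger surplus.

Inserting $i$ adds $|x_i(s_i)|$ to the surplus within its list. The pairs with one vertex in each list contribute opposite amounts to the two concatenations, so they contribute a nonnegative amount to the better one. Therefore the output satisfies

$$S\ge\sum_i|x_i(s_i)|. \tag{2}$$

## 3. Choosing the signs

One of the two lists offers vertex $j$ a large gain whenever the difference

$$y_j=x_j(1)-x_j(-1)=\sum_{i<j}s_ia_{ij}$$

is far from zero. We follow this sum with a counter $c_j$, which stops for good on reaching $\pm t$, where $t=\lceil\sqrt{d_{\max}}\,\rceil$. Each vertex weighs its own gain against the benefit of pushing the sums of later vertices in the direction of their counters.

**Algorithm 2.** Set $c_j=0$ for all $j$ and run Algorithm 1, choosing $s_i$ as follows.

1. Compute $g_i=\sum_{j>i}a_{ij}c_j$.
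2. Let $s_i$ be a sign $s$ that maximizes $f_i(s)=2t|x_i(s)|+sg_i$.
3. For each neighbor $j>i$ of $i$ with $|c_j|<t$, set $c_j\leftarrow c_j+s_ia_{ij}$.

**Lemma 3.** *Even if the signs in Step 2 of Algorithm 2 are chosen arbitrarily,*

$$\sum_i\bigl(t|y_i|-s_ig_i\bigr)\ge\frac m2 .$$

**Proof.** Fix $j$, and let $e_1,\ldots,e_k$ be the nonzero terms of $y_j=\sum_{i<j}s_ia_{ij}$, in order. Then $e_r=\pm1$ and $k\le d_{\max}\le t^2$. Let $b_r$ be the value of $c_j$ at the start of the iteration that produces $e_r$, and let $c$ be its final value.

The counter adds up the first $p$ terms, for some $p\le k$, and then stays at $c$. Summing $(b_r+e_r)^2-b_r^2=2b_re_r+1$ over $r\le p$, and using $b_r=c$ for $r>p$, we get

$$2\sum_{r\le p}b_re_r=c^2-p,\qquad \sum_{r>p}b_re_r=c(y_j-c).$$

Now $|c|\le t$, and either $p=k$ or $c^2=t^2\ge k$. Hence

$$2\sum_{r=1}^k b_re_r=2cy_j-(p+c^2)\le 2t|y_j|-k .$$

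Sum this over $j$. The numbers $k$ add up to $m$. The product $b_re_r$ produced in iteration $i$ is the term $s_ia_{ij}c_j$ of $s_ig_i$, so the left sides add up to $2\sum_is_ig_i$. □

**Theorem 4.** *Algorithm 2 runs in $O(|A|)$ time and finds an acyclic subgraph with*

$$APX\ \ge\ q+\Bigl(\frac12+\frac1{8t}\Bigr)m\ \ge\ \Bigl(\frac12+\frac1{16\sqrt{d_{\max}}}\Bigr)OPT .$$

*If $G$ has no cycles of length 2, then $OPT$ may be replaced by $|A|$.*

**Proof.** The larger of two numbers is at least their average, so

$$f_i(s_i)\ \ge\ \frac{f_i(1)+f_i(-1)}2\ =\ t|x_i(1)|+t|x_i(-1)|\ \ge\ t|y_i| . \tag{3}$$

By (2), (3) and Lemma 3,

$$2tS\ \ge\ \sum_i\bigl(f_i(s_i)-s_ig_i\bigr)\ \ge\ \sum_i\bigl(t|y_i|-s_ig_i\bigr)\ \ge\ \frac m2 . \tag{4}$$

Thus $S\ge m/(4t)$, and both bounds follow from (1) and $t\le2\sqrt{d_{\max}}$. Without cycles of length 2 we have $q=0$ and $m=|A|$.

Iteration $i$ scans the arcs incident with $i$ a constant number of times, which includes finding the nonzero $a_{ij}$ with a scratch array. One more scan of $A$ compares the two concatenations. All numbers are integers of $O(\log n)$ bits, and $n\le2|A|$, so the total time is $O(|A|)$. □

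## 4. Random signs

If the signs in Algorithm 1 are independent fair coin tosses, it becomes the randomized algorithm of [6], with the vertices numbered in reverse. The next statement is therefore Theorem 3 of [6] with an explicit constant.

**Corollary 5.** *If $G$ has no cycles of length 2, then Algorithm 1 with independent uniform signs retains at least $\bigl(1/2+1/(16\sqrt{d_{\max}})\bigr)|A|$ arcs in expectation.*

**Proof.** Maintain the counters of Algorithm 2 for the sake of the analysis. The function $f_i$ depends only on $s_1,\ldots,s_{i-1}$, so the two sides of the first inequality in (3) have the same expectation. Inequality (2) and Lemma 3 hold for all signs. Hence (4) holds in expectation, and (1) gives the claim. □
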